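# Space-Efficient Sampling Beyond $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha and McGregor showed that a density with $k$ linear pieces can be learned in $L_1$ distance from a stream of independent samples using $\tilde O(k)$ space. We determine what a stronger guarantee costs. For $k\ge3$, small $\epsilon$, and space $s\ge k\,\mathrm{polylog}(k/\epsilon)$, learning to Hellinger distance $\epsilon$ in $p$ passes takes $\tilde\Theta(k/\epsilon^2+k^2/(ps\epsilon^4))$ samples when computation between samples is unrestricted. The same holds for mixtures of $k\ge2$ univariate Gaussians with arbitrary variances. Thus a one-pass, nearly sample-optimal Hellinger learner needs space nearly equal to the length of the stream, even for three-piece histograms or two Gaussians. We also determine the trade-off for a scale of metrics between $L_1$ and Hellinger.

## 1 Introduction

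A learner that cannot remember its samples may need more of them. Guha and McGregor [13], building on Chang and Kannan [8], studied this for $k$-linear densities, those with at most $k$ linear pieces. Their algorithm reaches $L_1$ error $\epsilon$ with $\tilde O(k)$ space and $\tilde O(k^2/\epsilon^4)$ samples. They asked how far space can be reduced without extra samples, and for which problems the samples must be stored. Their example of the latter was a construction of Kearns et al. [16] based on quadratic residues.

We show that piecewise-linear densities are themselves such an example once error is measured in Hellinger distance. With unlimited memory, this change of metric costs only logarithmic factors. With limited memory it costs polynomial factors, which we determine.

**Data Stream Model:** The input is $m$ independent samples from an unknown density $f$ in a known class $\mathcal F$. A $p$-pass algorithm reads this sequence $p$ times in the same order. Following [13], we count a stored sample as one *unit* of space. A unit may instead hold $O(\log(k/\epsilon))$ bits. Only the memory carried from one sample to the next is charged, and the output is determined by the final memory. The algorithm knows its position in the stream and may consult a tape of random numbers.

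For $\alpha\in[1,2]$ we use the metric

$$d_\alpha(f,g)=\Big(\int|f^{1/\alpha}-g^{1/\alpha}|^\alpha\Big)^{1/\alpha}.$$

So $d_1$ is $L_1$ distance and $d_2$ is Hellinger distance. An *$\epsilon$-learner* for $\mathcal F$ outputs a density $g$ with $d_\alpha(f,g)\le\epsilon$ with probability at least $3/4$, for every $f\in\mathcal F$.

**Example 1** (Finding a Dip)**.** *Split $[0,1]$ into $n$ equal bins, halve the uniform density on one of them, and renormalize. With $n$ counters, $\tilde O(n)$ samples reveal the bin. With $s\le n$ counters we can watch $s$ bins at a time, using $\tilde O(n^2/s)$ samples. An $L_1$ learner has to find the dip only if $n=O(1/\epsilon)$, and then the search fits within about $\epsilon^{-2}$ samples. A Hellinger learner has to find it up to $n=\Theta(\epsilon^{-2})$, where the search takes about $\epsilon^{-4}/s$ samples.*

**Related Areas:** Without a space bound, $\tilde O(k/\epsilon^2)$ samples suffice for our classes in $L_1$ [1, 7] and in Hellinger distance [3, 9]. Compton and Li [9] recently achieved the Hellinger bound in nearly linear time. Our results show that no one-pass algorithm can match their sample size with polynomially less space than the sample occupies. For smooth functions, one-pass estimation with limited memory was studied by Quan and Lin [20].

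Sample-efficient algorithms are known to need large memory for parities [21], high-dimensional prediction [6], high-dimensional Gaussian mixtures [18], and testing over large alphabets [11]. Those problems have many parameters. Ours are already hard in one dimension with a constant number of parameters.

Our lower bound rests on a detection problem related to the needle problem [2, 5, 17] and to other planted problems [10, 12]. Its analysis adapts the method of Braverman et al. [4] and Jayram [14], and we claim no novelty for that method. The new points are the consequence for density estimation and the matching algorithm.

**Our Results:** We show that the search in Example 1 cannot be done substantially faster, and that it is the only obstacle. A $k$-histogram is a density with at most $k$ constant pieces.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for $\alpha\in[1,2]$, $\epsilon\le c$, $p\ge1$ and $s\ge k\log^C(k/\epsilon)$. Let $\mathcal F$ be the $k$-histograms or the $k$-linear densities with $k\ge3$, or the mixtures of $k\ge2$ univariate Gaussians with arbitrary variances. The least number of samples used by a $p$-pass $\epsilon$-learner with $s$ units of space is*

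$$\tilde\Theta\left(\frac{k}{\epsilon^2}+\frac{k^2}{p\,s\,\epsilon^{2\alpha}}\right).$$

In particular, one pass over $\tilde O(k/\epsilon^2)$ samples from a $k$-linear density requires $\tilde\Theta(k/\epsilon^{2\alpha-2})$ space. Hence $L_1$ is the only metric in this scale for which the space bound of [13] is compatible with a nearly optimal sample size.

The upper bound (Section 3) holds for every class whose likelihood ratios cross each level $O(k)$ times. It needs no bound on the support, the heights, or the widths of the pieces. It selects hypotheses by exhaustive search, so we claim no running time. The lower bound (Section 4) holds even for histograms with values in $[1/2,2]$, and it also forces polynomial regret in sequential prediction with small memory.

## 2 Notation and Preliminaries

Assume $\epsilon\le1/2$. Tildes hide powers of $\log(k/\epsilon)$, and all constants are independent of $\alpha$. We write $f(I)=\int_If$, write TV for total variation distance, and ignore null sets. For densities $f,g$ define

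$$\mu=\frac{f+g}2,\qquad z=\frac{f-g}{f+g},\qquad \nu_{f,g}(I)=\int_I|f^{1/\alpha}-g^{1/\alpha}|^\alpha .$$

The function $(1+t)^{1/\alpha}-(1-t)^{1/\alpha}$ is convex on $[0,1]$. It vanishes at $0$ with slope $2/\alpha\ge1$, and equals $2^{1/\alpha}$ at $1$. Therefore, pointwise,

$$|z|^\alpha\mu\le|f^{1/\alpha}-g^{1/\alpha}|^\alpha\le2|z|^\alpha\mu . \tag{1}$$

Together with Jensen's inequality this gives $d_\alpha^\alpha\le d_1\le2d_\alpha$.

A class $\mathcal F$ of densities on $\mathbb R$ is *$k$-crossing* if, for all $f,g\in\mathcal F$ and $t>0$, the line splits into at most $k$ intervals on each of which $f-tg$ is everywhere nonnegative or everywhere nonpositive. This is a one-dimensional form of the ratio-class condition in [9]. Densities with $k$ polynomial pieces of degree $D$ are $O(k(D+1))$-crossing. For Gaussians we use the following result.

**Theorem 2** (Kalai, Moitra and Valiant [15])**.** *A nonzero linear combination of $r$ univariate Gaussian densities with distinct variances has at most $2(r-1)$ zeros.*

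Sign changes survive small perturbations of the variances, so mixtures of $k$ Gaussians are $4k$-crossing.

Set $b=\lceil\log_2(1000/\epsilon)\rceil$ and $K=2bk$. Call $2^{-1},\dots,2^{-b}$ the *levels*. We slice the likelihood ratio dyadically, as in proofs of reverse data processing inequalities [19].

**Lemma 1.** *For $f,g$ in a $k$-crossing class, the line splits into at most $K$ intervals, called bands, each of one of two kinds:*

1. *A band of level $a$, on which $z$ has one sign and $a\le|z|\le2a$.*
2. *A faint band, on which $|z|\le2^{-b}$.*

*The faint bands have total $\nu_{f,g}$-measure at most $\epsilon^\alpha/500$.*

*Proof.* For $|t|<1$, the sign of $z-t$ is that of $f-\frac{1+t}{1-t}g$. Take the common refinement of the partitions for the $2b$ thresholds $t=\pm2^{-j}$. The last claim follows from (1). □

## 3 Learning Probability Density Functions

Fix a $k$-crossing class $\mathcal F$, and let $\ell=\lceil C_0\log(k/\epsilon)\rceil$ for a sufficiently large constant $C_0$. The algorithm works in phases, each on fresh samples. A phase starts with $g\in\mathcal F$ satisfying $d_\alpha(f,g)\le\eta$, where $\epsilon\le\eta\le2$, and halves this bound. Write $\Delta=\eta^\alpha$.

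### 3.1 Locating the Error

We first find $\tilde O(k)$ points that cut the line into intervals, called *cells*, such that no $K$ cells carry much of the error of $g$. The sub-routine is shown in Fig. 1. To draw from $\mu$, it reads one sample and, with probability $1/2$, replaces it by a draw from $g$.

> **Algorithm** *Search*$(g,\eta)$
>
> 1. $\theta\leftarrow\Delta/(10^4K)$ and $R\leftarrow10^7kb^2\ell^3$.
> 2. For each level $a$, set $W\leftarrow\theta/a^\alpha$, $T\leftarrow\lceil1/W\rceil$, $N\leftarrow\lceil\ell^3/(a^2W)\rceil$, and perform $\ell$ *rounds* of Line 3.
> 3. If $T\le k$, draw $T$ points from $\mu$ and keep them all. Otherwise make $T$ *probes*, in $\lceil T/s\rceil$ batches of size at most $s$. For each batch:
>    - Draw a left endpoint $x$ from $\mu$ for each probe.
>    - Draw $T$ further points from $\mu$. For each $x$, track the smallest one $y$ exceeding $x$, with $y=\infty$ if there is none. The probe is $I=(x,y)$.
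>    - Read $N$ samples, and let $\hat f(I)$ be the fraction in $I$.
>    - Keep $x$ if $|\hat f(I)-g(I)|\ge aW/4$. Discard the rest of the batch.
> 4. Abort as soon as more than $R$ points have been kept.

Figure 1: An algorithm for subdividing the error of $g$.

**Lemma 2** (The *Search* Algorithm)**.** *Suppose $f,g\in\mathcal F$ and $d_\alpha(f,g)\le\eta$. With probability at least $1-3/\ell$, Search does not abort and every union of at most $K$ cells has $\nu_{f,g}$-measure less than $\Delta/100$. It uses $O(s+R)$ units and $\tilde O(k/\eta^2+k^2/(s\eta^{2\alpha}))$ samples.*

*Proof.* Write $\nu=\nu_{f,g}$. We analyze the run without Line 4, and show that Line 4 is unlikely to apply.

*Accuracy.* A probe has $\mu(I)>\ell W$ only if $T$ draws all miss a given set of mass $\ell W$. This has probability at most $e^{-\ell}$. Otherwise $f(I)\le2\ell W$, and Bernstein's inequality gives

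$$\Pr\big[|\hat f(I)-f(I)|>aW/8\big]\le2\exp\Big(-\frac{N(aW/8)^2}{5\ell W}\Big)\le2e^{-\ell^2/320}.$$

There are $O(kb^2\ell/\epsilon^2)$ probes. So with probability at least $1-1/\ell$, all of them satisfy

$$\mu(I)\le\ell W\quad\text{and}\quad|\hat f(I)-f(I)|\le aW/8. \tag{2}$$

*Few points are kept.* Under (2), a probe whose endpoint is kept has $|f(I)-g(I)|\ge aW/8$, and hence $\int_I|z|\mu\ge aW/16$. By (1) and Hölder's inequality,

$$\nu(I)\ge\frac{(aW/16)^\alpha}{(\ell W)^{\alpha-1}}\ge\frac\theta{256\ell}. \tag{3}$$

A fixed point $v$ lies in a given probe only if $x<v$ and none of the $T$ further draws lies between them. This has probability at most $\int_0^1(1-t)^Tdt\le1/T$. Summing over the $T$ probes of a round gives $\mathbb E\sum_I\nu(I)\le\nu(\mathbb R)\le\Delta$.

Thus the expected number of probes satisfying (3), over all $b\ell$ rounds, is at most $256b\ell^2\Delta/\theta$. By Markov's inequality, with probability at least $1-1/\ell$ there are at most $256b\ell^3\Delta/\theta=0.512R$ of them. Rounds with $T\le k$ add at most $b\ell k$ points, so at most $R$ points are kept.

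*The error is subdivided.* Cut each band of level $a$ into consecutive intervals of $\mu$-mass $W=\theta/a^\alpha$, called *targets*, followed by one remainder of smaller mass. By (1), a target has $\nu$-measure in $[\theta,8\theta]$, and a remainder has at most $8\theta$. So there are at most $10^4K$ targets.

Fix a target $J$ and a round at its level. Since $W\le1$, we have $1\le TW\le2$. With probability at least $1-e^{-1/2}$, one of the $T$ left endpoints, or one of the $T$ kept points if $T\le k$, falls in the left half of $J$ by mass.

If $T>k$, consider the first such endpoint. The further draws of its batch miss the next $W/4$ of mass with probability at least $1-TW/4\ge1/2$. Given this, they hit the following $W/4$ with probability at least $1-e^{-1/4}$. So with probability at least $1/25$ the round contains a probe $I\subseteq J$ with $\mu(I)\ge W/4$. For this probe,

$$|f(I)-g(I)|\ge2a\mu(I)\ge aW/2,$$

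so under (2) its endpoint is kept.

The rounds are independent, and $10^4K(24/25)^\ell\le1/\ell$. Outside one more event of probability $1/\ell$, every target therefore has a kept point in its interior. Then no cell contains a whole target. Within a band that is not faint, a cell meets at most two targets or remainders, and so has $\nu$-measure at most $16\theta$ there. Any $K$ cells have fewer than $2K$ nonempty intersections with the bands. Their total measure is at most $32K\theta+\Delta/500<\Delta/100$.

*Resources.* A probe occupies $O(1)$ units. A round with $T\le k$ uses at most $k$ samples. A round with $T>k$ has $W<1/k$ and $T\le N$, and uses $O(N+N/(sW))$ samples. Since $1\le\alpha\le2$,

$$a^2W=\theta^{2/\alpha}W^{1-2/\alpha}\ge\frac{(k\theta)^{2/\alpha}}k=\tilde\Omega\Big(\frac{\eta^2}k\Big),\qquad aW\ge\theta=\tilde\Omega\Big(\frac{\eta^\alpha}k\Big).$$

Hence $N=\tilde O(k/\eta^2)$ and $N/W=\tilde O(k^2/\eta^{2\alpha})$. □

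### 3.2 Correcting the Error

The masses of the cells say nothing about a candidate's behavior inside a cell. We therefore also require the candidate to have the property that Lemma 2 established for $f$. Fix a countable, ordered subset $\mathcal F_0\subseteq\mathcal F$ that is dense in $L_1$.

> **Algorithm** *Learn*
>
> 1. Let $g$ be the first element of $\mathcal F_0$, and $\eta\leftarrow2$. While $\eta>\epsilon$, perform Lines 2–5. Then output $g$.
> 2. Run *Search*$(g,\eta)$.
> 3. From $\lceil10^4\ell(R+1)/\eta^2\rceil$ new samples, compute the empirical mass $\hat f(I)$ of each cell.
> 4. Call $u\in\mathcal F$ *plausible* if
>    - every union of at most $K$ cells has $\nu_{u,g}$-measure less than $\Delta/100$, and
>    - $\sum_I\big(\sqrt{u(I)}-\sqrt{\hat f(I)}\big)^2<(\eta/100)^2$.
> 5. Replace $g$ by the first plausible element of $\mathcal F_0$, aborting if there is none. Halve $\eta$.

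Figure 2: An algorithm for learning a $k$-crossing class.

**Lemma 3.** *If $f$ and $u$ are both plausible, then $d_\alpha(f,u)\le\eta/2$.*

*Proof.* Here $\mu$, $z$ and the bands refer to the pair $(f,u)$. We divide the cells into three groups.

At most $K$ cells are not contained in a single band. Since $\nu_{f,u}\le2\nu_{f,g}+2\nu_{u,g}$, they contribute at most $0.04\Delta$ to $\nu_{f,u}(\mathbb R)$. Cells inside faint bands contribute at most $0.002\Delta$.

Every other cell $I$ lies in a band of some level. Let $z_I=(f(I)-u(I))/(f(I)+u(I))$. This is the $\mu$-average of $z$ on $I$, so $|z|\le2|z_I|$ throughout $I$. By (1) and Jensen's inequality, these cells contribute at most

$$8\sum_I|z_I|^\alpha\mu(I)\le8\Big(\sum_Iz_I^2\mu(I)\Big)^{\alpha/2}\le8\Big(\sum_I\big(\sqrt{f(I)}-\sqrt{u(I)}\big)^2\Big)^{\alpha/2}.$$

By the triangle inequality, this is at most $8(\eta/50)^\alpha\le0.16\Delta$. The total is less than $\Delta/4\le(\eta/2)^\alpha$. □

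**Theorem 3** (The *Learn* Algorithm)**.** *For $p,s\ge1$, every $k$-crossing class has a $p$-pass $\epsilon$-learner using $O(s)+\tilde O(k)$ units and $\tilde O(k/\epsilon^2+k^2/(ps\epsilon^{2\alpha}))$ samples.*

*Proof.* First let $p=1$. Initially $d_\alpha(f,g)\le2$. Suppose $d_\alpha(f,g)\le\eta$ at the start of a phase. If Line 3 uses $M$ samples, each cell with $f(I)>0$ satisfies

$$\mathbb E\big(\sqrt{\hat f(I)}-\sqrt{f(I)}\big)^2\le\frac{\mathbb E(\hat f(I)-f(I))^2}{f(I)}\le\frac1M.$$

By Markov's inequality and Lemma 2, $f$ is plausible with probability at least $1-4/\ell$. Plausibility consists of finitely many strict inequalities that are continuous in $L_1$, so $\mathcal F_0$ then contains a plausible element. Lemma 3 shows that the phase halves the error bound. There are at most $b$ phases, and $4b/\ell\le1/4$.

The sample bound follows from Lemma 2. We represent $g$ by the kept points and cell counts of all earlier phases, which take $O(bR)=\tilde O(k)$ units. A point drawn from an earlier hypothesis is stored as a pointer to the random number that generated it.

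For $p<2b$ the one-pass bound suffices. Otherwise let $q=\lfloor p/(2b)\rfloor$, and simulate the one-pass algorithm with batch size $qs$. Each draw uses predetermined positions in the stream and on the tape, and the probes of a batch do not interact. So *Search* can be run in $q$ passes, each handling $s$ probes of every batch. One more pass performs Line 3. This takes at most $b(q+1)\le p$ passes in all. □

| | Guha–McGregor [13] | Compton–Li [9] | This work |
|---|---|---|---|
| Metric | $L_1$ | Hellinger | Hellinger |
| Samples | $\tilde O(k^2/\epsilon^4)$ | $\tilde O(k/\epsilon^2)$ | $\tilde\Theta(k/\epsilon^2+k^2/(s\epsilon^4))$ |
| Space | $\tilde O(k)$ | whole sample | $s\ge k\log^C(k/\epsilon)$ |

Table 1: Comparison of one-pass results for $k$-linear densities.

## 4 Importance of the Metric

We first show that a local change at an unknown location is hard to detect. We then show that a learner must detect such changes.

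### 4.1 Detecting a Local Change

**Lemma 4.** *Let $P$ be a distribution, and let $A_1,\dots,A_n$ be disjoint sets with $P(A_i)\le w\le1/2$. Let $\phi_i$ vanish outside $A_i$, with $-1\le\phi_i\le1/\lambda$ for some $\lambda\ge16+\log_2m$. Let $P_i$ be the distribution proportional to $(1+\phi_i)P$. Suppose a $p$-pass algorithm with $S$ bits and $m$ samples outputs $\hat G\subseteq[n]$ such that*

$$\frac1n\sum_i\Big(\Pr_{P_i}[i\in\hat G]-\Pr_P[i\in\hat G]\Big)\ge\frac13. \tag{4}$$

*Then $pm(S+\log 2m)=\Omega(n/w)$. For an algorithm with $s$ units, the same holds with $S=O(s\log(mnk/\epsilon))$.*

*Proof.* Since $\mathrm{TV}(P,P_i)\le w$, (4) implies $mw\ge1/3$.

*Units and bits.* Round each $\phi_i$ toward zero to a multiple of $1/(1000m)$. This changes the left side of (4) by at most $0.001$. The *type* of $x\in A_i$ is $(i,\phi_i(x))$, and all remaining points share one type. There are $O(mn)$ types. Given its type, a sample has the same law under $P$ and every $P_i$.

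Let the tape contain an independent draw for every position and type. Replacing each sample by the corresponding draw preserves the law of the stream, and allows a sample to be stored in $O(\log 2mn)$ bits. So it suffices to treat $S$-bit algorithms. By averaging, fix the tape.

*A protocol.* Take $B=\lceil100mw\rceil$ players, so that $B\le103mw$ and $B\le50m$. Under the null hypothesis, player $j$ receives an independent Poisson process $Y_j$ with intensity $P(dx)\,dt$ over a time interval of length $1/w$. Under hypothesis $i$, the intensity is $(1+\phi_i)P(dx)\,dt$.

List the points by player and then by time. They are independent samples from $P$ or $P_i$, and their number is Poisson with mean at least $50m$. By Chebyshev's inequality there are fewer than $m$ with probability at most $0.03$.

The players run the algorithm on the first $m$ points. After each turn, a player writes the memory and the stream position on a blackboard. The transcript $\Pi$ determines $\hat G$, and

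$$H(\Pi)=O\big(pB(S+\log2m)\big). \tag{5}$$

*Bounded likelihood ratios.* Let $Y_{ij}$ be the part of $Y_j$ in $A_i$. Under the null, all the $Y_{ij}$ are independent. Hypothesis $i$ changes only the laws of $Y_{i1},\dots,Y_{iB}$, each by the likelihood ratio

$$\exp\Big(-\frac1w\int\phi_i\,dP\Big)\prod_{x\in Y_{ij}}(1+\phi_i(x))\le e\,(1+1/\lambda)^{|Y_{ij}|}.$$

Modify hypothesis $i$ by conditioning on $|Y_{ij}|\le\lambda$ for every $j$. Each count is Poisson with mean at most $2$, so the excluded event has probability at most $Be^22^{-\lambda}<0.01$. The modified hypothesis has likelihood ratio $\prod_jL_{ij}$, where $L_{ij}$ is a function of $Y_{ij}$ with values in $[0,8]$ and null expectation $1$.

Let $\delta_i$ be the total variation distance between the laws of $\Pi$ under the null and under the modified hypothesis $i$. The losses above total at most $0.071$, so (4) gives $\frac1n\sum_i\delta_i\ge1/4$.

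*Information.* From now on all expectations are under the null. Fix $i$ and let $r_j=\mathbb E[L_{ij}\mid\Pi]$. The inputs producing a given transcript form a product set, so the $Y_j$ are independent given $\Pi$. It follows that the likelihood ratio of $\Pi$ is $\prod_jr_j$. It also follows that, for $j\ne j'$,

$$\mathbb E(r_j-1)(r_{j'}-1)=\mathbb E(L_{ij}-1)(L_{ij'}-1)=0.$$

Put $U=\sum_j(r_j-1)$ and $V=\sum_j(r_j-1)^2$. Then $\mathbb EU^2=\mathbb EV$; call this value $v_i$.

If $V\le1/4$, the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ gives $\prod_jr_j\ge1+U-V$. If $V>1/4$, then $4V>1$. In both cases $(1-\prod_jr_j)_+\le|U|+4V$. Hence

$$\delta_i\le\min\{1,\sqrt{v_i}+4v_i\}\le5\sqrt{v_i},$$

and so $\sum_iv_i\ge n/400$.

Finally, $|r_j-1|$ is at most $8$ times the total variation distance between the law of $Y_{ij}$ given $\Pi$ and its unconditional law. Pinsker's inequality and independence give

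$$\sum_iv_i\le32\sum_{i,j}I(Y_{ij};\Pi)\le32H(\Pi).$$

Combining this with (5) and $B\le103mw$ proves the lemma. □

### 4.2 From Detection to Learning

**Lemma 5.** *Let $f_0$ be a density, and let $A_i,\phi_i$ be as in Lemma 4 with $f_0(A_i)\le1/n$. Let $\kappa$ be an integer with $1\le\kappa\le n/11$. For $G\subseteq[n]$ with $|G|\le\kappa$, let $f_G$ be the density proportional to $(1+\sum_{i\in G}\phi_i)f_0$. Suppose that for all such $G,G'$,*

$$d_\alpha(f_G,f_{G'})^\alpha\ge\frac{160\epsilon^\alpha}\kappa\,|G\triangle G'|. \tag{6}$$

*If a $p$-pass, $S$-bit algorithm learns every $f_G$ to error $2\epsilon$ with probability $2/3$, then $pm(S+\log2m)=\Omega(n^2)$. Units convert to bits as in Lemma 4.*

*Proof.* Let $f_{\hat G}$ be the member of the family nearest to the output. On success it is within $4\epsilon$ of the true density, so by (6), $\hat G$ differs from the true set in at most $\kappa/10$ elements.

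Choose $G$ uniformly of size $\kappa-1$, and choose $i$ uniformly outside $G$. Given $G\cup\{i\}$, the element $i$ is uniform in this set. So on samples from $f_{G\cup\{i\}}$ we have $\Pr[i\in\hat G]\ge\frac23\cdot\frac9{10}=0.6$. On samples from $f_G$ we have $\Pr[i\in\hat G]\le\kappa/(n-\kappa+1)\le0.1$.

Fix $G$ for which the difference is at least $1/2$. The density $f_{G\cup\{i\}}$ is proportional to $(1+\phi_i)f_G$. Apply Lemma 4 with $P=f_G$, the sets $A_i$ for $i\notin G$, and $w=2/n$. □

**Theorem 4** (Histograms)**.** *Let $k\ge3$ and $\epsilon\le10^{-5}$. Every $p$-pass, $S$-bit $\epsilon$-learner for the $k$-histograms on $[0,1]$ with values in $[1/2,2]$ satisfies*

$$pm(S+\log2m)=\Omega(k^2/\epsilon^{2\alpha}).$$

*A learner with $s$ units needs $m=\tilde\Omega(k^2/(ps\epsilon^{2\alpha}))$.*

*Proof.* Take $\kappa=\lfloor(k-1)/2\rfloor$ and $n=\lfloor\kappa/(3200\epsilon^\alpha)\rfloor\ge11\kappa$. Let $f_0$ be uniform on $[0,1]$, let $A_i=[\frac{i-1}n,\frac in)$, and let $\phi_i=-1/2$ on $A_i$.

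Each $f_G$ has at most $2\kappa+1\le k$ pieces. Its value is in $[0.5,0.53]$ on the bins of $G$ and in $[1,1.06]$ on the others. By (1), each bin in $G\triangle G'$ contributes at least $1/(20n)$ to $d_\alpha^\alpha$. So (6) holds and Lemma 5 applies. For the last claim we may assume $m\le(k/\epsilon)^4$, so that $s$ units convert to $\tilde O(s)$ bits. □

**Theorem 5** (Gaussian Mixtures)**.** *Let $k\ge2$, let $s\ge k$, and let $\epsilon$ be at most a small constant. Every $p$-pass $\epsilon$-learner with $s$ units for mixtures of $k$ univariate Gaussians needs $m=\tilde\Omega(k^2/(ps\epsilon^{2\alpha}))$.*

*Proof.* Learning a distribution on $k$ points to $L_1$ error $O(\epsilon)$ classically requires $\Omega(k/\epsilon^2)$ samples. Taking widely separated components with unknown weights, and using $d_1\le2d_\alpha$, we get $m=\Omega(k/\epsilon^2)$.

We may assume $m\le(k/\epsilon)^4$. For a large constant $C_1$ and a small constant $c_1$, set

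$$\lambda=C_1\log(k/\epsilon),\qquad\kappa=k-1,\qquad n=\lfloor c_1\kappa/(\lambda^3\epsilon^\alpha)\rfloor.$$

If $n<11\kappa$, then $\epsilon^{-\alpha}=O(\lambda^3)$. The claimed bound is then $\tilde O(k)$, because $s\ge k$, and it follows from the previous paragraph. So assume $n\ge11\kappa$.

Let $f_0$ be the standard Gaussian density and $A_i=[\frac{i-1}n,\frac in)$. Let $q_i$ be the Gaussian density centered at the midpoint of $A_i$ with standard deviation $\sigma=1/(\lambda n)$. Put $\omega=\sigma/(2\lambda)$, and let $\phi_i=\omega q_i/f_0$ on $A_i$.

On $[0,1]$ we have $(2\pi e)^{-1/2}\le f_0\le(2\pi)^{-1/2}$. Hence $0\le\phi_i\le1/\lambda$, and $\phi_i\ge1/(4\lambda)$ within distance $\sigma$ of the midpoint. The normalizing constants of the $f_G$ lie in $[1,1+1/(22\lambda^2)]$. For $i\in G\setminus G'$, it follows that $f_G/f_{G'}\ge1+1/(5\lambda)$ on a subinterval of $A_i$ of length $2\sigma$. By (1), each index in $G\triangle G'$ contributes $\Omega(\sigma/\lambda^2)=\Omega(1/(\lambda^3n))$ to $d_\alpha^\alpha$. This gives (6) when $c_1$ is small.

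Each $q_i$ has mass at most $2e^{-\lambda^2/8}$ outside $A_i$. So the $L_1$ distance between $f_G$ and the Gaussian mixture proportional to $f_0+\omega\sum_{i\in G}q_i$ is at most

$$4\kappa\omega e^{-\lambda^2/8}\le\min\{\epsilon^2,1/(12m)\}.$$

An $\epsilon$-learner for mixtures therefore learns $f_G$ to error $2\epsilon$ with probability at least $3/4-1/12=2/3$. Apply Lemma 5. □

*Proof of Theorem 1.* All three classes are $O(k)$-crossing, so Theorem 3 gives the upper bound. The classical $\Omega(k/\epsilon^2)$ bound used above also applies to histograms with $k$ fixed bins. Theorems 4 and 5 give the second term, since histograms are $k$-linear. □

The lower bound also applies to sequential prediction. Suppose that before the $t$-th sample an algorithm announces a density $g_t$ determined by its memory. Its expected regret under logarithmic loss is $\sum_{t\le m}\mathbb E\,\mathrm{KL}(f\|g_t)$. For the histograms of Theorem 4, the standard Bayes mixture over a fine grid has regret $O(k\log(km))$ with unlimited memory.

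**Corollary 1.** *For $k\ge3$, every one-pass, $S$-bit predictor has expected regret*

$$\Omega\left(\min\left\{m,\;k\sqrt{\frac m{S+\log2m}}\right\}\right)$$

*on some $k$-histogram on $[0,1]$ with values in $[1/2,2]$.*

*Proof.* Suppose the regret is always at most $\rho$. Stop the predictor at a uniformly random time $t$ and output $g_t$. Since $d_2^2\le\mathrm{KL}$, Markov's inequality shows that this is a Hellinger $\epsilon$-learner with $\epsilon^2=4\rho/m$. If $\epsilon>10^{-5}$, then $\rho=\Omega(m)$. Otherwise apply Theorem 4. □

## 5 Conclusions

We determined, up to logarithmic factors and for space at least $k\,\mathrm{polylog}(k/\epsilon)$, how samples trade against space and passes when learning piecewise-linear densities and univariate Gaussian mixtures. The extra samples pay for locating narrow features. In $L_1$ that search fits within the optimal sample size. In Hellinger distance it fits only when the product of space and passes is nearly the length of the stream. It remains open whether the same trade-off can be achieved in nearly linear time, and what happens when the source is only close to the class.

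## References

[1] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Sample-optimal density estimation in nearly-linear time. In *SODA*, 2017.

[2] A. Andoni, A. McGregor, K. Onak, and R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222.

[3] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[5] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.

[6] G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. In *COLT*, 2022.

[7] S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun. Efficient density estimation via piecewise polynomial approximation. In *STOC*, 2014.

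[8] K. L. Chang and R. Kannan. The space complexity of pass-efficient algorithms for clustering. In *SODA*, 2006.

[9] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

[10] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[11] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.

[12] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[13] S. Guha and A. McGregor. Space-efficient sampling. In *AISTATS*, 2007.

[14] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[15] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

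[16] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

[17] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.

[18] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[19] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2024.

[20] M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

[21] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.
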